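# Platoon formation and delay in long lines of fixed-cycle intersections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a line of $n$ fixed-cycle traffic-light queues with a common cycle, fixed travel times, unlimited storage and no through band. Arrivals are i.i.d. between cycles, with finite variance and a mean $\lambda$ per cycle below capacity. For every such signal plan the traffic stream freezes as it moves downstream. If $\lambda$ is not an integer, randomness adds only a bounded amount to the total mean queue length, uniformly in $n$.

We then take equal green times and a class of independent random offsets, which includes a green wave with errors of one slot. Far downstream a cycle carries $\lfloor\lambda\rfloor$ or $\lceil\lambda\rceil$ vehicles with probability tending to one, in slots dictated by the plan. Every integer load is critical: randomness adds a term of order $\sqrt n$, whose constant we identify. For these plans, the decomposition that treats successive green periods as independent gives asymptotically exact queue-length distributions. Its total error is bounded at non-integer loads, but it misses the $\sqrt n$ term at integer loads. For stationary ergodic plans we also find the mean queue length to first order, with or without Poisson side traffic.

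## 1 Introduction

The fixed-cycle traffic-light (FCTL) queue describes an isolated intersection, and its stationary behaviour is well understood [7, 14]. In a line of intersections each light reshapes the stream that the next one receives. Boon and van Leeuwaarden [1] proposed to analyse such a line by decomposition. They solve each light exactly under the assumption that its input is independent between cycles, and pass the law of one cycle of output downstream. They validate the method by simulation.

Their work raises three questions. What does a long line of imperfectly coordinated lights do to a random stream? How much delay results? And why should decomposition work, when the queues make successive cycles dependent? We answer these questions for their model of a line, under the assumptions in Section 2.1. There is no side traffic except in Theorem 5.4. Our sharpest results concern *noisy plans*. These have equal green times $g\ge2$ and i.i.d. offsets that take both the value $1$ and some value other than $0$ and $1$ with positive probability.

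**Platoons.** We regard the saturated stream as a procession of seats, $g$ per cycle, ranked $1,\dots,g$. A light can move vehicles only towards better ranks, so each seat changes its state finitely often (Theorem 3.2). Write $\lambda=k+f$ with $k$ an integer and $0\le f<1$. Under a noisy plan the first $k$ ranks fill up, rank $k+1$ is occupied with probability $f$, and all other ranks empty. We identify the law of the limiting stream (Theorem 4.4). For $f>0$ its variance per cycle is the smallest possible, yet its long-run variance is still that of the original arrivals. This contrasts with a line of exponential servers, whose output forgets everything about the input but its rate [16].

Our ranking is the priority construction of Ferrari and Martin [8], applied to green periods. Convergence in time to a periodic regime is known for deterministic fluid networks [17]. Our limit is taken along the road, with random input.

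**Delay.** For deterministic traffic, the relation between flow and density on a signalized street is given by variational theory [5, 6]; see [13] for approximations with random signal settings. Newell [18] argued that the stochastic delay on an arterial without turning traffic does not accumulate from light to light. Theorem 3.4 proves a uniform bound of this kind for non-integer $\lambda$. For noisy plans such a bound fails at *every* integer $\lambda$, however far below capacity, because the stochastic part grows like $\sqrt n$. For ergodic plans the mean queue length per light tends to a convex piecewise linear function of $\lambda$ (Theorem 4.2).

The proofs use min-plus calculus [4] and a representation of a min-plus kernel by a periodic permutation, an idea that also underlies Tiskin's periodic string comparison [19]. The closest mathematical relatives lie outside traffic theory. Lam [12] and Bufetov and Pahuja [2] obtain piecewise linear limit shapes for periodic exclusion processes started from a step. Bukh and Cox [3] find a piecewise linear law, with square-root corrections at its corners, for common subsequences of a periodic and a random word.

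**Decomposition.** For every ergodic plan, decomposition gives the correct limiting mean queue length per light. For noisy plans it also gives asymptotically exact queue-length distributions, and its accumulated error is bounded if and only if $\lambda$ is not an integer (Theorem 5.2). We analyse the version in which successive green periods are independent. The proof covers the algorithm of [1] literally when the green times are equal and at most half the cycle, as on the main road in the examples of [1].

**Outline of the paper.** Section 2 describes the model and gives a small example. Section 3 treats arbitrary signal plans and Section 4 random ones. Section 5 deals with decomposition and with two networks of the kind considered in [1]. Section 6 concludes, and the appendix contains the proof for side traffic.

## 2 A line of FCTL queues

Subsection 2.1 states the assumptions, and Subsection 2.2 illustrates the results in the smallest interesting case.

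### 2.1 Model description

Time is divided into slots $t\in\mathbb Z$, and all lights have cycle length $c$. Travel times are fixed whole numbers of slots. We remove them by shifting the clock at each light, so that light $i\ge1$ is green in the slots
$$G_i=\theta_i+\{1,\dots,g_i\}+c\mathbb Z,\qquad 1\le g_i<c.$$
The *offset* is $d_i=\theta_{i-1}-\theta_i \bmod c$, with $\theta_0=0$. A vehicle that leaves light $i-1$ in slot $j$ of that light's cycle reaches light $i$ in slot $j+d_i$ of its cycle. The sequence $(g_i,d_i)$ is the *plan*, and $g=\min_i g_i$.

Let $Y_0(t)$ be the number of external arrivals in slot $t$. Let $Y_i(t)$ be the number of departures from light $i$, and $X_i(t)$ its queue length at the end of the slot. As in [1],
$$
Y_i(t)=\begin{cases}0,&t\notin G_i,\\ 1,&t\in G_i,\ X_i(t-1)>0,\\ Y_{i-1}(t),&t\in G_i,\ X_i(t-1)=0,\end{cases}
\qquad X_i(t)=X_i(t-1)+Y_{i-1}(t)-Y_i(t).\tag{2.1}
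$$
Thus a whole batch passes a green light at which nobody waits. We write $Y(s,t]=\sum_{s<u\le t}Y(u)$, $G(s,t]=|G\cap(s,t]|$ and $[l]=\{1,\dots,l\}$. The next two assumptions are in force throughout.

**Assumption 2.1** (Arrivals). The vectors $(Y_0(mc+1),\dots,Y_0(mc+c))$, $m\in\mathbb Z$, are i.i.d. The number of arrivals per cycle has mean $\lambda\in(0,g)$ and variance $\sigma^2\in(0,\infty)$. We put $k=\lfloor\lambda\rfloor$ and $f=\lambda-k$.

**Assumption 2.2** (No through band). There is an index $a$ with $g_a=g$ and $G_1\cap\dots\cap G_a=\emptyset$.

The update (2.1) is nondecreasing in $X_i(t-1)$ and is dominated by Lindley's recursion. Loynes' construction [15], applied light by light, therefore gives a finite solution that is stationary and ergodic under shifts by $c$. Every light has mean output $\lambda$ per cycle, and
$$X_i(t)\le\max_{s\le t}\{Y_{i-1}(s,t]-G_i(s,t]\},\tag{2.2}$$
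with equality if light $i$ receives at most one vehicle per slot. Our performance measure is
$$L_n=\frac1c\sum_{t=1}^c\mathbb E[S_n(t)],\qquad S_n(t)=X_1(t)+\dots+X_n(t).$$
By Little's law the mean delay over the first $n$ lights is $cL_n/\lambda$. Fewer than $g$ vehicles enter or leave per cycle on average, so $L_n$ is within $g$ of $\mathbb E[S_n(0)]$.

Two further assumptions are used only where stated.

**Assumption 2.3** (Ergodic plan). The sequence $(g_i,d_i)$ is stationary, ergodic and independent of the arrivals, and Assumption 2.2 holds almost surely.

**Assumption 2.4** (Noisy plan). All green times equal $g\ge2$. The offsets are i.i.d. and independent of the arrivals, with $\mathbb P(d_i=1)>0$ and $\mathbb P(d_i\notin\{0,1\})>0$.

Examples of noisy plans are a green wave with independent errors uniform on $\{-1,0,1\}$, and uncoordinated lights with uniform offsets. A noisy plan is ergodic, because a run of $c$ offsets equal to $1$ leaves no through band. For random plans, all probabilities concerning traffic are conditional on the plan, and all statements hold for almost every plan.

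### 2.2 Motivating example

Take $c=4$, $g=2$, Poisson arrivals, and offsets equal to $1$ or $2$ with equal probability. A lone vehicle leaves in the first green slot at two thirds of the lights. Its mean wait at the next light is then $1$, and otherwise it is $3/2$, which gives $7/6$ per light. A saturated stream waits a total of $3$ slots per cycle per light, so the second vehicle in a cycle costs $11/6$.

Theorem 4.2 shows that $L_n/n$ tends to $7\lambda/24$ for $\lambda\le1$ and to $(11\lambda-4)/24$ for $1\le\lambda<2$. At $\lambda=3/2$ the variance of the output per cycle tends to $1/4$, although the long-run variance remains $3/2$. At $\lambda=1$ every light runs at half its capacity, yet decomposition underestimates $L_n$ by an amount asymptotic to $\sqrt{n/(3\pi)}$.

## 3 Analysis for an arbitrary plan

We introduce the seats in Subsection 3.1 and prove freezing in Subsection 3.2. Subsection 3.3 reduces the line to a single queue, from which Subsection 3.4 obtains the mean queue length. In this section, $C$ and $O(1)$ denote bounds that depend only on $c$ and $a$.

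### 3.1 Preliminaries

By (2.1), $Y_i(t)\ge2$ requires $t\in G_1\cap\dots\cap G_i$. From light $a$ onwards the output therefore has at most one vehicle per slot, and we identify such streams with subsets of $\mathbb Z$. For these streams a light obeys Lindley's recursion. Enlarging the input set enlarges both the queue and the output set.

A *window* of a light consists of a red period and the green period after it. Suppose that the input of light $i$ has at most $g$ points in any $c$ consecutive slots. If $t$ ends a window and $t-s=mc+b$ with $0\le b<c$, then the input in $(s,t]$ is at most $mg+\min(b,g)\le G_i(s,t]$. By (2.2) the queue is empty at the end of every window.

Let $\Sigma_a=G_a$, and for $i>a$ let $\Sigma_i$ be the output of light $i$ for the input $\Sigma_{i-1}$. By induction, $\Sigma_i$ has period $c$, has $g$ points per period, and contains the actual output of light $i$.

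We call the fictitious vehicles of this saturated stream *seats*. The seat that leaves light $a$ in the $j$th slot of a green period has *rank* $j$. At every later light, each departure slot goes to the seat of smallest rank present, counting the one that has just arrived. This rule has three consequences.

* The seats of rank at most $l$ leave in the slots that they would use if no other seats existed.
* In each window exactly one seat of each rank arrives, and it leaves in the same window.
* A seat can *overtake* another, that is, arrive later and leave earlier, only if they share a window and its rank is smaller.

All seats of rank $j$ wait the same time $w_i(j)\in\{0,\dots,c-1\}$ at light $i$. For $n\ge a$ and $0\le x\le g$ define
$$D_n(j)=\sum_{i=a+1}^n w_i(j),\qquad p^x(j)=\min\{1,(x-j+1)^+\},\qquad F_n(x)=\frac1c\sum_{j=1}^g p^x(j)D_n(j).\tag{3.1}$$
These quantities depend only on the plan. Lemma 4.1 will show that $F_n(x)$ is, up to $O(1)$, the total queue length for deterministic traffic of $x$ vehicles per cycle.

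### 3.2 Freezing

A seat is *occupied* after light $i$ if an actual vehicle leaves that light in the same slot. Vehicles are only counted, so no actual overtaking is implied. Fix a window of a light $i>a$. Let $J$ and $J'$ be the sets of ranks of its seats that are occupied before and after the light. Call the window *active* if $J'\ne J$.

The queue is empty at both ends of the window, so $|J'|=|J|$. Now feed the light only with the vehicles on the seats in $J\cap[l]$. This stream is contained both in the actual input and in the stream of seats of rank at most $l$. Its output is therefore contained in both outputs, which gives $|J'\cap[l]|\ge|J\cap[l]|$.

In an inactive window the vehicles arrive and leave in the slots of the same seats. The queue length then equals the number of occupied seats that are waiting. If an empty seat overtook an occupied one, its departure slot would be a green slot with no departure and a positive queue, which (2.1) excludes. We have proved the following.

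**Lemma 3.1.** *In every window, $|J'|=|J|$ and $|J'\cap[l]|\ge|J\cap[l]|$ for all $l$. In an inactive window the total waiting time of the vehicles is $\sum_{j\in J}w_i(j)$, and no empty seat overtakes an occupied one.*

Let $p_i(j)$ be the probability that a seat of rank $j$ is occupied after light $i$, so that $\sum_jp_i(j)=\lambda$. Define
$$\Psi_i=\sum_{j=1}^g j\,\big(p_i(j)-p^\lambda(j)\big)=\sum_{l=1}^{g-1}e_i(l),\qquad e_i(l)=\min(l,\lambda)-\sum_{j\le l}p_i(j)\ge0.\tag{3.2}$$
By Lemma 3.1, an active window lowers the sum of the occupied ranks by at least one. The probability $\pi_i$ that a window of light $i$ is active thus satisfies
$$\pi_i\le\Psi_{i-1}-\Psi_i,\qquad\text{and hence}\qquad\sum_{i>a}\pi_i\le g^2.\tag{3.3}$$
So each seat lies in finitely many active windows almost surely, and $p_i$ converges to a limit $p_\infty$.

Suppose that $D_n(j')-D_n(j)\to\infty$, while $p_\infty(j)<1$ and $p_\infty(j')>0$. Call a seat *settled at $m$* if it lies in no active window after light $m$. For large $m$, a seat of rank $j$ is empty and settled at $m$ with positive probability. Likewise, a seat of rank $j'$ is occupied and settled at $m$ with positive probability. By ergodicity there is almost surely a seat of the first kind that leaves light $m$ after a seat of the second kind. It eventually overtakes that seat, contradicting Lemma 3.1. This gives our first theorem.

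**Theorem 3.2.** *The expected number of times that a given seat changes its state is at most $g^2$. In particular, the occupation of every seat converges almost surely. If $D_n(j')-D_n(j)\to\infty$, then $(1-p_\infty(j))\,p_\infty(j')=0$.*

### 3.3 Reduction to one queue

Let $N_0$ be the counting function of the arrivals, with $N_0(0)=0$. Then $N_i=N_{i-1}-X_i$ counts the departures from light $i$, and $S_n=N_0-N_n$. For $i<n$ put
$$K_{i,n}(s,t)=\min_{s=s_i\le\dots\le s_n=t}\ \sum_{l=i+1}^nG_l(s_{l-1},s_l],\qquad \mathcal T_{i,n}N(t)=\inf_{s\le t}\{N(s)+K_{i,n}(s,t)\}.$$
Iterating (2.2) gives $N_n\ge\mathcal T_{i,n}N_i$, with equality for $i\ge a$. Since $G_l(s,t]\ge g(t-s)/c-g$, we also have
$$K_{i,n}(s,t)\ge g(t-s)/c-g(n-i).\tag{3.4}$$

Let $N$ be the counting function of any subset of $G_a$. Let $W_s(t)$ be the number of $u\in G_a$ with $s<u\le t$. Then $N=\min_{s\in\mathbb Z}\{N(s)+W_s\}$. The map $\mathcal T_{a,n}$ commutes with infima and with adding constants, so it suffices to compute $\mathcal T_{a,n}W_s$.

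For this, run the saturated stream under a second priority rule: the vehicle that left light $a$ latest goes first. Let $u+\delta_n(u)$ be the slot in which vehicle $u\in G_a$ leaves light $n$. The delay $\delta_n(u)$ depends only on $u\bmod c$, and it grows by less than $c$ at each light. The vehicles $u>s$ are unaffected by the others. Hence $\mathcal T_{a,n}W_s(t)$ is the number of $u>s$ in $G_a$ with $u+\delta_n(u)\le t$.

List $\theta_a+[g]$ as $u_1,\dots,u_g$ in such a way that $\delta_j=\delta_n(u_j)$ is nondecreasing in $j$, and put $U_j(s)=\lfloor(s-u_j)/c\rfloor$. We obtain
$$\mathcal T_{a,n}N(t)=\min_{s\in\mathbb Z}\Big\{N(s)+\sum_{j=1}^g\big(U_j(t-\delta_j)-U_j(s)\big)^+\Big\}.\tag{3.5}$$
Values $s>t$ may be omitted. The sum in (3.5) is within $g$ of $\kappa(t-s)$, where
$$\kappa(\tau)=\frac1c\sum_{j=1}^g(\tau-\delta_j)^+ .$$

To compare the two priority rules, let $N$ count the seats of rank at most $l$. Then $N(t)-\mathcal T_{a,n}N(t)$ is the number of these seats waiting at lights $a+1,\dots,n$, which is $\sum_{j\le l}D_n(j)/c+O(1)$. By (3.5) it also equals
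$$\max_{\tau\ge0}\{l\tau/c-\kappa(\tau)\}+O(1)=\sum_{j\le l}\delta_j/c+O(1).$$
Taking differences in $l$ completes the proof of the next lemma.

**Lemma 3.3.** *Formula (3.5) holds for the counting function of every subset of $G_a$, and $|\delta_j-D_n(j)|\le C$ for all $j$ and all $n>a$.*

### 3.4 Mean queue length

The first $a$ lights, where batches can pass, contribute only a constant. Indeed, by (3.4),
$$N_0(s)\ge N_a(s)\ge\min_{u\le s}\{N_0(u)+g(s-u)/c\}-ag .$$
The slope of $\kappa$ is at most $g/c$. Inserting these bounds in (3.5) therefore gives $S_n(0)=\max_{s\le0}\{Y_0(s,0]-\kappa(-s)\}+O(1)$.

We round $s$ and the $\delta_j$ down to multiples of $c$. With $m_j=\lfloor\delta_j/c\rfloor$ this yields
$$S_n(0)=\max_{m\ge0}\{M_m+\varphi(m)\}+O(1),\qquad \varphi(m)=\lambda m-\sum_{j=1}^g(m-m_j)^+ .\tag{3.6}$$
Here $M_m=Y_0(-mc,0]-\lambda m$ is a centred random walk with step variance $\sigma^2$. The increments of $\varphi$ are $\lambda-\#\{j:m_j\le m\}$. Its maximum is therefore
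$$\varphi^*=\varphi(m_{k+1})=\sum_jp^\lambda(j)m_j=F_n(\lambda)+O(1).$$
We use Kingman's bound [10]: a random walk with step mean $-\varepsilon<0$ and step variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\varepsilon)$.

If $f>0$, the increments of $\varphi$ are at least $f$ before $m_{k+1}$ and at most $-(1-f)$ after it. The maximum in (3.6) is at least $\varphi^*+M_{m_{k+1}}$. It exceeds this value by at most the sum of the suprema of two walks, with step means $-f$ and $-(1-f)$.

If $f=0$, then $\varphi=\varphi^*$ on $[m_k,m_{k+1}]$, and $\varphi$ falls by at least one per step away from this interval. The maximum in (3.6) is at least $\varphi^*+\max_{m_k\le m\le m_{k+1}}M_m$, and its mean excess over this value is at most $\sigma^2$. Changing the length of the interval by one changes the expected maximum by at most $\sigma$. With Lemma 3.3 we arrive at the following result.

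**Theorem 3.4.** *Let $n>a$. If $\lambda$ is not an integer, then*
$$-C\le L_n-F_n(\lambda)\le C+\frac{\sigma^2}{2f(1-f)} .$$
*If $\lambda=k$ is an integer and $T_n=\lfloor(D_n(k+1)-D_n(k))^+/c\rfloor$, then*
$$\Big|L_n-F_n(k)-\mathbb E\big[\max_{0\le m\le T_n}M_m\big]\Big|\le C(1+\sigma^2).$$

**Remark 3.5.** Up to a constant, the line acts as $g$ parallel lanes. Lane $j$ takes one vehicle per cycle and delays it by $D_n(j)$. At load $k$ the $k$ fastest lanes are critically loaded, even though the road as a whole is not.

## 4 Random plans

Subsection 4.1 finds the delay per light for ergodic plans. Subsection 4.2 shows that noise separates all ranks, and determines the limiting stream.

### 4.1 Delay per intersection

Fix $0\le x\le g$. Occupy all seats of rank at most $\lfloor x\rfloor$, and let $\gamma=x-\lfloor x\rfloor$. If $\gamma>0$, also occupy the $m$th seat of the next rank whenever $\lfloor m\gamma\rfloor>\lfloor(m-1)\gamma\rfloor$. By Lemma 3.1 no window is ever active for this stream. Its counting function $N$ at any light $i\ge a$ therefore satisfies $N(t)-N(s)=x(t-s)/c+O(1)$. The number of its vehicles at lights $i+1,\dots,n$ is $N(t)-\mathcal T_{i,n}N(t)$. Counting these vehicles rank by rank gives the next lemma.

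**Lemma 4.1.** *Uniformly in $a\le i<n$, $t\in\mathbb Z$ and $0\le x\le g$,*
$$\max_{s\le t}\{x(t-s)/c-K_{i,n}(s,t)\}=F_n(x)-F_i(x)+O(1).$$

For any $0\le i<n$, let $\Lambda_{i,n}(x)$ be the maximum over $t$ of the left-hand side. It depends only on $(g_l,d_l)_{i<l\le n}$, and by (3.4) it lies in $[0,g(n-i)]$. Moreover $\Lambda_{i,n}\le\Lambda_{i,l}+\Lambda_{l,n}$. For an ergodic plan, the subadditive ergodic theorem [11] shows that $\Lambda_{i,n}(x)/n$ tends to a constant that does not depend on $i$.

Since $D_n(j)=c(F_n(j)-F_n(j-1))$, the limits $v_j=\lim D_n(j)/n$ exist. They are nondecreasing in $j$ by Lemma 3.3. Finally, Kac's formula [9] and the central limit theorem give
$$\mathbb E\big[\max_{0\le m\le T}M_m\big]=\sum_{m=1}^T\frac{\mathbb E[M_m^+]}{m}\sim\sigma\sqrt{2T/\pi}.$$
Theorem 3.4 now takes the following form.

**Theorem 4.2.** *For an ergodic plan there are constants $v_1\le\dots\le v_g$, depending only on the law of the plan, such that $D_n(j)/n\to v_j$ and*
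$$\frac{L_n}{n}\to\Phi(\lambda):=\frac{v_1+\dots+v_k+fv_{k+1}}{c}.$$
*If $\lambda=k$ is an integer, then*
$$\frac{L_n-F_n(k)}{\sqrt n}\to\sigma\sqrt{\frac{2(v_{k+1}-v_k)}{\pi c}}.\tag{4.1}$$

By Lemma 4.1, $v_1+\dots+v_l$ is the long-run waiting time per cycle and per light of *any* $c$-periodic subset of $G_a$ with $l$ vehicles per cycle. This is how the constants in Subsection 2.2 were found.

### 4.2 Platoon formation

Consider a noisy plan and put $r=c-g$. We first describe what a light with offset $d\ge1$ does to the order of the seats. List all seats in their order of departure from the previous light, with a *cut* after each green period. The ranks in this list have period $g$. Let $b=\min(d,g)$, and call the $b$ seats just before a cut a *block*.

If $d\le g$, a window receives a block in its first $d$ slots. It receives the next $g-d$ seats in its last $g-d$ slots, and these pass without waiting. If $g<d<c$, a window receives just one block, in its slots $d-g+1,\dots,d$. In both cases the block leaves in slots $r+1,\dots,r+b$ of the window. So the light permutes each block and moves each cut $b$ places towards the front of the list.

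In both cases the $(l+1)$th seat of a block has arrived by slot $r+l$. The order of the block therefore changes unless its ranks are increasing. Any change removes inversions of rank and creates none.

Fix an offset $e\notin\{0,1\}$ of positive probability. Its blocks have length at least two. The offset $1$ moves the cuts by one place and permutes nothing. With these two offsets we can thus act on a block in any position, together with its translates by multiples of $g$. Take a segment of $g$ consecutive positions, and act in turn on every block inside it. Such a sweep lowers the number of inversions in the segment unless the segment is sorted. Hence $g^2$ sweeps sort it, whatever its initial order.

Once the segment reads $1,\dots,g$, the segment that starts $l$ places later reads $l+1,\dots,g,1,\dots,l$. Sorting the latter makes each seat of rank $l$ overtake a seat of rank $l+1$. Perform both sortings five times for each $l<g$. A seat of rank $l$ then overtakes five different seats of rank $l+1$. The foremost of them was initially more than $4c$ slots ahead of it. This proves the following lemma.

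**Lemma 4.3.** *There is a finite word in the offsets $1$ and $e$ with the following property. Over any stretch of lights after light $a$ that spells this word, each gap $D(l+1)-D(l)$ grows by at least $4c$.*

By the law of large numbers, the number of disjoint occurrences of the word grows linearly. Between occurrences a gap falls by less than $c$, since rank $l+1$ never overtakes rank $l$. Hence $v_1<\dots<v_g$. Theorem 3.2 then applies to all pairs $j<j'$ and forces $p_\infty=p^\lambda$.

It remains to find, for $f>0$, the law of the final occupations $\xi(m)\in\{0,1\}$, $m\in\mathbb Z$, of the successive seats of rank $k+1$. In Lemma 3.3 the gaps $\delta_{j+1}-\delta_j$ tend to infinity, while each $\delta_n(u)$ has bounded increments in $n$. So $u_1,\dots,u_g$ do not depend on $n$ once $n$ is large. With these values define
$$H(m)=\min_{s\in\mathbb Z}\Big\{N_a(s)-\sum_{j\le k}U_j(s)+\big(m-U_{k+1}(s)\big)^+\Big\}.\tag{4.2}$$
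By the ergodic theorem, the expression in braces grows like $fs/c$ as $s\to\infty$ and like $(1-f)|s|/c$ as $s\to-\infty$. The minimum is therefore attained. Replacing $s$ by $s+mc$ shows that
$$H(m)-\big(N_0(mc)-km\big)\quad\text{is a stationary sequence.}\tag{4.3}$$

Fix $x\in\mathbb Z$ and put $t=\delta_{k+1}+x$. In (3.5), apply the identity $y^+=y+(-y)^+$ to the terms $j\le k$. This shows that $N_n(t)-\sum_{j\le k}U_j(t-\delta_j)$ is given by (4.2) at $m=U_{k+1}(x)$, with the term
$$\sum_{j\le k}\big(U_j(s)-U_j(t-\delta_j)\big)^++\sum_{j>k+1}\big(U_j(t-\delta_j)-U_j(s)\big)^+$$
added inside the braces. The added term is nonnegative, and for each fixed $s$ it vanishes when $n$ is large. Almost surely, therefore,
$$N_n(t)-\sum_{j\le k}U_j(t-\delta_j)=H(U_{k+1}(x))\qquad\text{for all large }n.$$
The departure slots $u_j+\delta_j$ are distinct modulo $c$. Taking increments in $x$, we find for each $m$ that eventually
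$$Y_n(u_{k+1}+\delta_{k+1}+mc)=H(m)-H(m-1).$$
By (4.3) these bounded stationary increments have mean $f$. The slots on the left belong to the seats of a single rank. Since $p_n\to p^\lambda$ and $0<f<1$, this rank is $k+1$ for large $n$. By stationarity, $\xi$ has the law of the increments of $H$. Its central limit theorem follows from (4.3). We collect these findings.

**Theorem 4.4.** *For a noisy plan the following hold.*

1. *We have $v_1<\dots<v_g$. In particular, the limit in (4.1) is positive for each $k=1,\dots,g-1$.*
2. *Almost surely, every seat of rank at most $\lfloor\lambda\rfloor$ is eventually occupied and every seat of rank above $\lceil\lambda\rceil$ is eventually empty. The set of occupied ranks in a green period of light $n$ equals $[k]$ with probability tending to $1-f$, and $[k+1]$ with probability tending to $f$.*
3. *If $f>0$, the sequence $\xi$ has the law of $(H(m)-H(m-1))_{m\in\mathbb Z}$, and*
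$$\frac{\xi(1)+\dots+\xi(m)-fm}{\sqrt m}\Rightarrow\mathcal N(0,\sigma^2).$$

**Remark 4.5.** Independent cycles would give the variance $f(1-f)$ in part 3. Whenever $\sigma^2>f(1-f)>0$, as for Poisson arrivals with non-integer $\lambda$, the cycles remain dependent in the limit.

## 5 Network settings

Subsection 5.1 determines the error of decomposition. Subsection 5.2 treats a line with a constant offset and a line with side traffic.

### 5.1 Accuracy of the decomposition

In the decomposition, light 1 is treated exactly. Light $i\ge2$ is a stationary FCTL queue fed by independent copies of the output vector computed for light $i-1$, one copy for each green period of that light. Quantities in this system carry a hat. In this subsection, implied constants may depend on the plan and on the arrival law.

The output of a light in a cycle is at most its input plus $g_i$. All inputs therefore have finite variance, and all mean queue lengths are finite by (2.2). From light $a$ onwards the output again lies in $\Sigma_i$, so Lemma 3.1 and (3.3) apply. Beyond this we use only the following property.

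> **(D)** The seats entering a window of a light $i>a$ fall into independent groups. Each group comes from a single green period of light $i-1$ and has the joint law computed there.

**Remark 5.1.** The network algorithm of [1] folds one copy of the output cyclically into each cycle of light $i$. This coincides with our version when $d_i+g_{i-1}\le c$. It also satisfies (D) when no red or green period of light $i$ meets two upstream green periods, the groups then being the red arrivals and the green arrivals. In particular, Theorem 5.2 below holds for that algorithm whenever all green times equal $g\le c/2$.

The main step is the following inequality. If $D(j')-D(j)$ grows by at least $4c$ between lights $m\ge a$ and $n$, then
$$(1-\hat p_m(j))\,\hat p_m(j')\le2(\hat\Psi_m-\hat\Psi_n).\tag{5.1}$$

To prove it, let $m'$ be the first light at which the growth since $m$ reaches $2c$. The growth up to $m'$ is less than $3c$. Say that a light *separates* if the ranks $j$ and $j'$ lie in different groups in its windows. Some light in $(m,m']$ separates. Otherwise two seats of these ranks that share a green period at $m$ would still share one at $m'$, and the growth would be less than $2c$.

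The growth between $m'$ and $n$ exceeds $c$, so rank $j$ overtakes rank $j'$ at some light $i\in(m',n]$. Let $l\in(m,i]$ be the last separating light up to $i$. Let $q_h$ be the probability that $j\notin J$ and $j'\in J$ in a window of light $h$. Independence at light $l$ gives
$$q_l=(1-\hat p_{l-1}(j))\,\hat p_{l-1}(j')\ge(1-\hat p_m(j))\,\hat p_m(j')-2\sum_{m<h<l}\hat\pi_h .$$
For $l\le h<i$ the joint law is passed on to light $h+1$, so $q_{h+1}\ge q_h-\hat\pi_h$. Finally, $q_i\le\hat\pi_i$ by Lemma 3.1. Adding these inequalities and using (3.3) proves (5.1).

We turn to the mean queue length. The total waiting time in a window is at most $gc$. Lemma 3.1 and (3.3) thus give
$$\hat L_n=\frac1c\sum_{i=a+1}^n\sum_{j=1}^g\hat p_{i-1}(j)\,w_i(j)+O(1).\tag{5.2}$$
For an ergodic plan it follows that $\hat L_n/n\to\sum_j\hat p_\infty(j)v_j/c$. By (5.1), $(1-\hat p_\infty(j))\,\hat p_\infty(j')=0$ whenever $v_j<v_{j'}$. So $\hat p_\infty$ minimizes $\sum_jp(j)v_j$ over all $p\in[0,1]^g$ with sum $\lambda$. So does $p^\lambda$, and the limit is therefore $\Phi(\lambda)$.

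For a noisy plan we also get a rate. Let the lights in $(m,n]$ spell the word of Lemma 4.3, and let $\Delta$ be the distance from $\lambda$ to the nearest integer. Choose $l$ with $\hat e_m(l)\ge\hat\Psi_m/g$. Sum (5.1) over the at most $g^2/4$ pairs $j\le l<j'$. The left-hand sides add up to $\hat e_m(l)(\hat e_m(l)+|\lambda-l|)$, and so
$$\hat\Psi_n\le\hat\Psi_m-g^{-4}\,\hat\Psi_m(\hat\Psi_m+\Delta).$$
After $\nu\ge1$ disjoint occurrences of the word, $\hat\Psi$ is thus at most $\min\{g^2(1-\Delta g^{-4})^\nu,\ g^4/\nu\}$. The number of occurrences grows linearly, and $\sum_j|\hat p_i(j)-p^\lambda(j)|\le2\hat\Psi_i$ by (3.2). Hence (5.2) gives
$$\hat L_n-F_n(\lambda)=\begin{cases}O(1),&\lambda\notin\mathbb Z,\\ O(\log n),&\lambda\in\mathbb Z.\end{cases}$$

The queue lengths during a window are the same function of $J$ in both systems, and the two laws of $J$ have the same limit. Together with Theorems 3.4, 4.2 and 4.4, this proves the following.

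**Theorem 5.2.** *For an ergodic plan, $\hat L_n/n\to\Phi(\lambda)$. For a noisy plan the following hold in addition.*

1. *The total variation distance between the true and the decomposed laws of the queue lengths during a window of light $n$ tends to zero.*
2. *If $\lambda$ is not an integer, then $\sup_n|L_n-\hat L_n|<\infty$.*
3. *If $\lambda=k$ is an integer, then*
$$\frac{L_n-\hat L_n}{\sqrt n}\to\sigma\sqrt{\frac{2(v_{k+1}-v_k)}{\pi c}}>0.$$

### 5.2 Two example networks

**Constant offset.** Let all green times equal $g$ and all offsets equal $d$, where $1\le d\le\min(g,r)$ and $r=c-g$. Put $m=\lceil g/d\rceil$ and $y=g-(m-1)d$, so that $1\le y\le d$. We read off the $v_j$ from four periodic streams.

* A lone vehicle waits $c-md$ slots at every $m$th light. So $v_1=c/m-d$.
* The stream that occupies the green slots $ld+1,\dots,ld+y$ for $0\le l<m$ reproduces itself at each light. Only its last $y$ vehicles wait, each for $c-md$ slots. So $v_1+\dots+v_{my}=my\,v_1$.
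* In the saturated stream $d$ vehicles wait $r$ slots at each light. So $v_1+\dots+v_g=rd$.
* If $y<d$, a single empty slot visits the positions $d,2d,\dots,(m-1)d$ and then returns to $d$. Each round saves $r+y$ slots of waiting. So $v_g=(r+y)/(m-1)=c/(m-1)-d$.

For $y<d$ these values satisfy $my\,v_1+(g-my)v_g=rd$. Since the $v_j$ are nondecreasing, they are all determined.

**Proposition 5.3.** *For this plan, $v_j=c/m-d$ for $j\le my$, and $v_j=c/(m-1)-d$ for $j>my$. If $d$ divides $g$, then $\Phi$ is linear. Otherwise the limit in (4.1) is positive at exactly one load, $\lambda=my$.*

The two linear pieces correspond to cuts of the deterministic theory [5, 6]. The new feature is the stochastic term at their meeting point. The first network in [1] has $g=r=10$ and $d\in\{5,10\}$, so its $\Phi$ has no corner. For $d=3$ a corner appears at $\lambda=4$, which is 40 percent of capacity, and there $L_n-F_n(4)\sim\sigma\sqrt{n/(6\pi)}$.

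**Side traffic.** As in the second network of [1], let light $i\le n$ also receive the output $B_i$ of a side street. Thus $Y_{i-1}$ is replaced by $Y_{i-1}+B_i$ in (2.1). Each side street is an FCTL queue with cycle $c$, green time $\gamma_i\ge1$, and its own independent Poisson arrivals of $\mu_i\ge0$ per cycle. These data may depend on $n$. Put $\lambda_i=\lambda+\mu_1+\dots+\mu_i$, and let $L_n$ count only the queues on the main road. The next result is proved in the appendix.

**Theorem 5.4.** *Consider an ergodic plan. Suppose that $\lambda_n\le\bar\lambda<g$ and that $\mu_i\le\rho\gamma_i$ for all $i$, where $\bar\lambda$ and $\rho\in(0,1)$ do not depend on $n$. Then*
$$L_n=\sum_{i=1}^n\Phi(\lambda_i)+o(n).$$

## 6 Conclusions

A long line of lights sorts its traffic onto the fastest seats. Under a noisy plan this leaves at most one random seat per cycle, and the queue at a distant light depends on that seat alone. Decomposition therefore predicts the queue-length distributions correctly in the limit, even when successive cycles stay dependent. At integer loads the true stream sorts itself much more slowly than the decomposed one, and the errors add up to order $\sqrt n$.

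With side traffic we have determined only the first-order mean queue length. The accuracy of decomposition in that setting remains open, as do the effects of platoon dispersion and finite storage.

## Appendix A. Proof of Theorem 5.4

It suffices to estimate $\mathbb E[S_n(0)]$. Fix an integer $M$, and divide the line into $M$ stretches with endpoints $n_l=\lfloor ln/M\rfloor$. The function $\Phi$ is nondecreasing and $1$-Lipschitz, and $\lambda_i$ is nondecreasing in $i$. Replacing $\lambda_i$ by its value at the start, or at the end, of each stretch thus changes $\sum_i\Phi(\lambda_i)$ by at most $g(n/M+1)$.

**Side streams.** Let $Q_i(s)$ be the queue length on side street $i$. By (2.2),
$$\mathbb E[Q_i(s)^2]\le\sum_{m\ge0}\mathbb E\Big[\big((\mathrm{Poisson}((m+1)\mu_i)-m\gamma_i)^+\big)^2\Big].$$
The right-hand side is convex in $\mu_i$, vanishes at $\mu_i=0$ and is finite at $\mu_i=\rho\gamma_i$. It is therefore at most a constant times $\mu_i$, with a constant depending only on $c$ and $\rho$. The side queues are independent and integer-valued, and $\sum_i\mu_i<g$. Any sum $Q(s)$ of side queues thus has a uniformly bounded second moment.

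Let $Z_l$ be the traffic that enters the main road in stretch $l$, including $Y_0$ if $l=1$. Let $z_l$ be its mean per cycle, and for $\varepsilon>0$ put
$$R_l=\sup_{s\le0}\{Z_l(s,0]-(z_l+\varepsilon)|s|/c\}.$$
Now $Z_l(s,0]$ is at most the corresponding external arrivals in $(s,0]$ plus the corresponding sum $Q(s)$. Assign $\varepsilon/2$ to each part. Kingman's bound controls the first. The second contributes at most $\sum_{s\le0}\mathbb E[(Q(s)-\varepsilon|s|/(2c))^+]$. This sum is bounded, because the law of $Q(s)$ is periodic in $s$ and has a bounded second moment. So $\mathbb E[R_l]$ is bounded uniformly in $n$.

**Upper bound.** With $A_i=Y_0+B_1+\dots+B_i$, the bound (2.2) gives
$$S_i(t)\le\max_{s\le t}\{S_{i-1}(s)+A_i(s,t]-G_i(s,t]\}.$$
Iterate this, and bound $A_i$ by $A_{n_l}$ in stretch $l$. For $M\varepsilon\le g-\bar\lambda$ we get
$$S_n(0)\le\sup_{t_0\le\dots\le t_M=0}\sum_{l=1}^M\big\{Z_l(t_{l-1},0]-K_{n_{l-1},n_l}(t_{l-1},t_l)\big\}\le\sum_{l=1}^M\big\{\Lambda_{n_{l-1},n_l}(\lambda_{n_l}+M\varepsilon)+R_l\big\}.$$
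By Lemma 4.1 and Theorem 4.2, $\Lambda_{n_{l-1},n_l}(x)\le n\Phi(x)/M+o(n)$ uniformly in $x$. For $l=1$ we also use $\Lambda_{0,n_1}\le ag+\Lambda_{a,n_1}$. Letting $n\to\infty$, then $\varepsilon\to0$, and then $M\to\infty$ gives the upper bound.

**Lower bound.** Fix an even number $\ell$. Consider the sections of lights $(i,i+\ell]$ that lie inside a stretch, where $i\ge a$ is a multiple of $\ell$. Call a section *good* if $G_{i-\ell+1}\cap\dots\cap G_i=\emptyset$.

Let $x\le\lambda_i$ be the load at the start of the stretch. Choose $s\le0$ to maximize $x|s|/c-K_{i,i+\ell}(s,0)$. By (3.4), $|s|\le\tau:=cg\ell/(g-\bar\lambda)$. Let $b$ be the number of side vehicles that enter lights $i-\ell+1,\dots,i+\ell$ during $(s,0]$.

For a good section, each slot is red at one of the $\ell$ preceding lights, so $Y_i(s,0]\le\tau+b$. If $b=0$, every light in the section receives at most one vehicle per slot during $(s,0]$, and hence discharges at most one per green slot. In that case consider the functions
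$$V_h(t)=Y_i(s,t]-\sum_{i<u\le h}X_u(t),\qquad i\le h\le i+\ell,\quad s\le t\le 0.$$
They are nonincreasing in $h$, and $V_i(s)=0$. For $h>i$ the increments of $V_h$ are bounded by those of $G_h$. It follows that $V_{i+\ell}(0)\le K_{i,i+\ell}(s,0)$. For all values of $b$, therefore,
$$\sum_{i<u\le i+\ell}X_u(0)\ge Y_i(s,0]-K_{i,i+\ell}(s,0)-(\tau+1)b,$$
since the right-hand side is nonpositive when $b\ge1$.

We have $\mathbb E[Y_i(s,0]]\ge x|s|/c-g$. By Lemma 4.1, the mean content of a good section is thus at least
$$F_{i+\ell}(x)-F_i(x)-C-(\tau+1)\mathbb E[b],$$
with $C$ independent of $\ell$. The sum of $\mathbb E[b]$ over all sections is bounded in $n$, because $\sum_i\mu_i<g$. For a bad section we use the trivial bound $0\ge F_{i+\ell}(x)-F_i(x)-g\ell$.

Among the $\ell$ lights before a bad section, at least half start a run of $\ell/2$ lights with a common green slot. By the ergodic theorem, the upper density of bad sections is at most
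$$\beta_\ell=2\,\mathbb P(G_1\cap\dots\cap G_{\ell/2}\ne\emptyset),$$
where the probability is over the plan. Assumption 2.3 gives $\beta_\ell\to0$. The terms $F_{i+\ell}(x)-F_i(x)$ telescope within each stretch, and so
$$\liminf_{n\to\infty}\frac1n\Big(L_n-\sum_{i=1}^n\Phi(\lambda_i)\Big)\ge-\frac gM-\frac C\ell-g\beta_\ell .$$
Letting $\ell$ and $M$ tend to infinity completes the proof. ∎

## References

[1] M.A.A. Boon and J.S.H. van Leeuwaarden. Networks of fixed-cycle intersections. arXiv:1611.02947, 2016.

[2] A. Bufetov and N. Pahuja. Periodic ASEP and random walks on affine Hecke algebra. arXiv:2609.10358, 2026.

[3] B. Bukh and C. Cox. Periodic words, common subsequences and frogs. *Annals of Applied Probability* 32, 2022.

[4] C.-S. Chang. *Performance Guarantees in Communication Networks*. Springer, 2000.

[5] C.F. Daganzo and N. Geroliminis. An analytical approximation for the macroscopic fundamental diagram of urban traffic. *Transportation Research Part B* 42, 2008.

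[6] C.F. Daganzo and L.J. Lehe. Traffic flow on signalized streets. *Transportation Research Part B* 90, 2016.

[7] J.N. Darroch. On the traffic-light queue. *Annals of Mathematical Statistics* 35, 1964.

[8] P.A. Ferrari and J.B. Martin. Stationary distributions of multi-type totally asymmetric exclusion processes. *Annals of Probability* 35, 2007.

[9] M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Mathematical Journal* 21, 1954.

[10] J.F.C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika* 49, 1962.

[11] J.F.C. Kingman. The ergodic theory of subadditive stochastic processes. *Journal of the Royal Statistical Society B* 30, 1968.

[12] T. Lam. The shape of a random affine Weyl group element and random core partitions. *Annals of Probability* 43, 2015.

[13] J.A. Laval and F. Castrillón. Stochastic approximations for the macroscopic fundamental diagram of urban networks. *Transportation Research Part B* 81, 2015.

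[14] J.S.H. van Leeuwaarden. Delay analysis for the fixed-cycle traffic-light queue. *Transportation Science* 40, 2006.

[15] R.M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society* 58, 1962.

[16] T. Mountford and B. Prabhakar. On the weak convergence of departures from an infinite series of ·/M/1 queues. *Annals of Applied Probability* 5, 1995.

[17] A. Muralidharan, R. Pedarsani and P. Varaiya. Analysis of fixed-time control. arXiv:1408.4229, 2014.

[18] G.F. Newell. Stochastic delays on signalized arterial highways. In M. Koshi, editor, *Transportation and Traffic Theory*. Elsevier, 1990.

[19] A. Tiskin. Semi-local string comparison: algorithmic techniques and applications. arXiv:0707.3619, 2007.
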